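# How Far Blocking Is from Optimal: The Exact Minimax Regret of the Tail Criterion for Ordered Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azriel, Krieger and Kapelner (2022) showed that block designs reach a first-order benchmark for a tail criterion on the mean squared error of the difference in means. We determine how much better any design can do. We consider $N$ subjects whose mean responses are bounded and in a known order, any fixed allocation ratio, and independent nondegenerate noise whose moments are Lipschitz in the mean. The minimax excess over the benchmark is asymptotic to $N^{1/4}$ times a constant of the response model times a universal factor. This factor is $1/2$ for block designs, $1/3$ for designs without positive correlations, and $2\sqrt2/(3\pi)$ for all designs. The best blocking therefore has $3\pi/(4\sqrt2)\approx1.67$ times the optimal regret. We construct designs attaining all three constants, and with eight noise moments their gains carry over to the actual quantile. If the order is known only within $K$ equal strata and the noise is identically distributed, the benchmark is uniformly attainable exactly when $K=o(\sqrt N)$. Under equal allocation there is a second transition, at an explicit multiple of $N^{2/3}$.

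**Keywords:** experimental design, blocking, tail criterion, minimax regret, unequal randomization

## 1 Background

An experimenter must divide $N$ subjects, all available in advance, between a *treatment* arm and a *control* arm. The effect will be estimated by the difference in means. A *design* is a probability distribution over the possible divisions. Restricting it can balance what is known about the subjects, but it also correlates the assignments, which makes the mean squared error (MSE) more sensitive to what is unknown. The *block design* of Fisher (1925) is the usual compromise.

We show that blocking misses the best compromise by a fixed factor, the same for every response type and allocation ratio that we consider. We first review the criterion and the related bounds.

### 1.1 The Tail Criterion

Kapelner et al. (2021) treat the unobserved part of the response as random. They score a design by the mean of its MSE plus a multiple of the standard deviation. The latter depends on the sum of squared correlations between assignments, a quantity also studied by Nordin and Schultzberg (2022).

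Azriel et al. (2022), henceforth AKK, extend this *tail criterion* to general responses and unequal allocation. Their Theorem 3.4 supplies a benchmark of order $\sqrt N$ for the rescaled criterion. Their Theorem 3.6 shows that $B$ blocks reach it whenever $N^{1/4}\ll B\ll N$, under an assumption motivated by ordered, evenly spaced means. A first-order result cannot rank the designs that reach the benchmark. AKK ask whether some other design reaches it and performs better, and how the best block size depends on the means.

Other work concerns different criteria. Suitable matched pairs minimize the mean MSE among stratified designs (Bai, 2022), and pairing is minimax over ordered means (Kapelner et al., 2022). Kapelner et al. (2024) study a tail taken jointly over noise and assignments. Azriel et al. (2026) give first-order variance results for binary responses. Cytrynbaum (2026) gives lower bounds over all designs for the mean criterion with smooth responses.

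### 1.2 The Cost of Balancing an Order

For ordered subjects, imbalance is governed by the running difference between the arm sizes. Efron (1971) studied the spectrum of a design that keeps this difference small. The closest result to ours is by Tomo and Tamano (2026), who bound the largest eigenvalue of the assignment covariance from below in terms of the running imbalance. For large imbalance they show that their bound is tight up to a constant factor. Our lower bound for all designs starts, as theirs does, by diagonalizing the partial sums. The tail criterion calls for the Frobenius norm instead, and separating blocking from the optimum requires matching constants.

We obtain those constants and the resulting minimax regret. Section 2 gives the setting, Section 3 the results and Section 4 their limits. All proofs are in the Supplementary Material.

## 2 Problem Setup

Fix a rational treated fraction $\phi\in(0,1)$ with denominator $k$ in lowest terms, and let $N$ run through multiples of $k$. Write $W_i=+1$ for treatment and $W_i=-1$ for control. As in AKK, the set $\mathcal W$ consists of all designs that treat exactly $\phi N$ subjects and treat each subject with probability $\phi$. We also use two subclasses.

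- $\mathcal W_{BL}$ contains the block designs. A fixed partition is chosen, and a fraction $\phi$ of each block is treated, uniformly and independently across blocks. Blocks need not be consecutive or of equal size.
- $\mathcal W_-$ contains the designs in which no two assignments are positively correlated. It includes every mixture of block designs, such as blocking with random block sizes.

Put $r=2\phi$ and $\tilde r=2-r$. Let $X_i=(W_i-\mathbb EW_i)/\sqrt{r\tilde r}$ and $C=\operatorname{Var}(X)$, so that $C_{ii}=1$ and $C\mathbf 1=0$. Split the weighted potential outcomes into mean and noise, $y_T/r+y_C/\tilde r=\mu+Z$. The MSE over assignments is then (AKK, Section 2)

$$\frac{r\tilde r}{N^2}\,T,\qquad T=(\mu+Z)^\top C(\mu+Z).$$

**Assumption 2.1.** The means are unknown but satisfy $0\le\mu_1\le\dots\le\mu_N\le M$, for a fixed $M>0$.

**Assumption 2.2.** The $Z_i$ are independent and centered, and $Z_i$ has law $G_{\mu_i}$ from a fixed family $(G_x)_{0\le x\le M}$. For $Z\sim G_x$, the functions $\rho(x)=\mathbb EZ^2$, $\gamma(x)=\mathbb EZ^3$ and $\eta(x)=\operatorname{Var}(Z^2)$ are Lipschitz, and $\rho$ and $\eta$ are positive.

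The first assumption is the order condition of AKK with a bounded range. The origin is immaterial because $C\mathbf 1=0$. The second holds for the normal, Bernoulli, beta, Poisson and Weibull models that they simulate, when the treatment coefficient is fixed and the linear predictor lies in a compact interval. Indeed, the moments are smooth in the predictor and the mean has positive derivative. Also $Z_i$ takes at least three values, so $\eta>0$.

Write $\rho_i=\rho(\mu_i)$, and define $\gamma_i$ and $\eta_i$ likewise. Put

$$b=C\mu,\qquad H=\sum_i\eta_i,\qquad F_\rho=\sum_{i\ne j}\rho_i\rho_jC_{ij}^2 .$$

We have $T=\mu^\top C\mu+\sum_i(Z_i^2+2b_iZ_i)+\sum_{i\ne j}C_{ij}Z_iZ_j$, and the two sums are uncorrelated. Hence

$$\operatorname{Var}T=H+4\sum_i\rho_ib_i^2+4\gamma^\top C\mu+2F_\rho. \tag{1}$$

For a fixed $c>0$, the shifted and scaled tail criterion of AKK is

$$\tilde Q=r\tilde r\left(\mu^\top C\mu+c\sqrt{\operatorname{Var}T}\right).$$

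Their benchmark, before passage to the limit, is $r\tilde r\,c\sqrt H$. It does not depend on the design. We define the *regret*, and the *minimax regret* of a class $\mathcal D$ of designs, by

$$\Delta(W,\mu)=\frac{\tilde Q}{r\tilde r}-c\sqrt H,\qquad \Delta_N^*(\mathcal D)=\inf_{W\in\mathcal D}\ \sup_\mu\Delta(W,\mu). \tag{2}$$

Designs may depend on $M$, $c$ and the family $(G_x)$, but not on $\mu$. We write $a_N\sim a_N'$ when the ratio tends to one.

## 3 Analyzing Designs

Two numbers summarize a design. With $S_t=X_1+\dots+X_t$, let

$$v=\max_t\mathbb ES_t^2,\qquad F=\sum_{i\ne j}C_{ij}^2 .$$

The largest value of the imbalance $\mu^\top C\mu$ under Assumption 2.1 is $M^2v$. The quantity $F$ measures the departure from independent assignment.

### 3.1 The Exact Tradeoff

Define

$$\alpha(\mathcal W_{BL})=\frac14,\qquad\alpha(\mathcal W_-)=\frac19,\qquad\alpha(\mathcal W)=\frac{8}{9\pi^2}.$$

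The following result is proved in Sections A.1 and A.2.

**Theorem 3.1.** *Let $\mathcal D$ be one of these three classes and let $\alpha=\alpha(\mathcal D)$.*

*(i) Every design in $\mathcal D$ satisfies $F\ge \alpha N/(v+1)-1$.*

*(ii) If $v_0\to\infty$ and $N/v_0\to\infty$, there are designs in $\mathcal D$ with*

$$v\le(1+o(1))\,v_0,\qquad F\le(1+o(1))\,\frac{\alpha N}{v_0},\qquad\lambda_{\max}(C)\le2.$$

The designs in part (ii) are as follows. All block and cell sizes are multiples of $k$.

**Fixed blocks.** Use consecutive blocks of size $L\sim4v_0$, the last one possibly shorter.

**Shifted blocks.** Take $L\sim6v_0$ and draw $U$ uniformly from $\{0,k,\dots,L-k\}$. Place block boundaries at $0$, at $N$, and at the points of $U+L\mathbb Z$ between them.

**The wave design.** This design uses short cells whose treated counts follow a wave of random frequency. Put

$$\Lambda=\min(v_0,N/v_0)^{1/4},\qquad m=k\left\lceil\frac{v_0}{k\Lambda}\right\rceil,\qquad B=\lfloor N/m\rfloor,\qquad R=\lceil\Lambda^2\rceil,$$

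$$\delta=\frac{2m}{3\pi v_0},\qquad h(\theta)=\left(1-\frac{\delta^2}{\theta^2}\right)_+,\qquad\sigma^2=\frac m\pi\int_0^\pi\frac{h(\theta)}{4\sin^2(\theta/2)}\,d\theta .$$

1. Form $B$ consecutive cells of size $m$. Any remaining subjects form an ordinary independent block.
2. Draw $\Theta\in(0,\pi)$ with density proportional to $h(\theta)/\sin^2(\theta/2)$, and an independent uniform phase $\Xi\in(0,2\pi)$.
3. For $0\le j\le B$, set $\psi_j=\sqrt2\,\sigma\cos(j\Theta+\Xi)$ and $w_j=\min\{1,\,j/R,\,(B-j)/R\}$.
4. Round $\phi mj+\sqrt{\phi(1-\phi)}\,w_j\psi_j$ to a neighboring integer $A_j$, without bias and independently given the wave.
5. Treat a uniformly chosen set of $A_j-A_{j-1}$ subjects in cell $j$, independently given these counts.

These designs improve on any consecutive blocking with a common size $1\ll L\ll N$, without knowledge of the response. A random shift of the boundaries multiplies both $v$ and $F$ by $2/3+o(1)$. A wave design multiplies both by $4\sqrt2/(3\pi)+o(1)\approx0.60$. By part (i), no design achieves a smaller common factor.

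### 3.2 The Minimax Regret

When the noise depends on the mean, the best design may vary along the order. The following game accounts for this. For $u\in[J^{-1/2},\infty)^J$ and levels $0\le x_0\le\dots\le x_J\le M$, let

$$\Psi_J(u,x)=\sum_{j=1}^J(x_j-x_{j-1})^2u_j+c\,\frac{J^{-1}\sum_{j=1}^J\rho(x_j)^2/u_j}{\big(J^{-1}\sum_{j=1}^J\eta(x_j)\big)^{1/2}},\qquad\Gamma_J=\inf_u\max_x\Psi_J(u,x).$$

Our main result is proved in Section A.3.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the limit $\Gamma=\lim_J\Gamma_J$ exists in $(0,\infty)$, and*

$$\Delta_N^*(\mathcal W_{BL})\sim\frac12\,\Gamma N^{1/4},\qquad\Delta_N^*(\mathcal W_-)\sim\frac13\,\Gamma N^{1/4},\qquad\Delta_N^*(\mathcal W)\sim\frac{2\sqrt2}{3\pi}\,\Gamma N^{1/4}.$$

*If $\rho$ and $\eta$ are constant, then $\Gamma=2M\rho\sqrt c\,\eta^{-1/4}$.*

The response model cancels from every comparison, as Table 1 shows.

| Class | Attained by | Regret relative to the optimum |
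|---|---|---|
| $\mathcal W_{BL}$ | fixed blocks | $3\pi/(4\sqrt2)\approx1.666$ |
| $\mathcal W_-$ | shifted blocks | $\pi/(2\sqrt2)\approx1.111$ |
| $\mathcal W$ | wave design | $1$ |

*Table 1: Limiting ratios of minimax regret. The parameter $v_0$ may vary along the order.*

In particular, an optimal design must correlate some assignments *positively*. No way of randomizing the blocks is optimal.

The proof also settles the number of blocks. A design with $B$ blocks has $B\le F\le2B$. By Theorem 3.1 and Lemma A.2, its worst-case regret can be $O(N^{1/4})$ only if $B$ has order $N^{3/4}$. For constant $\rho$ and $\eta$, the asymptotically best common block size is

$$L\sim\frac{2\rho\sqrt c}{M}\left(\frac N\eta\right)^{1/4},$$

for both fixed and shifted blocks. AKK's equally allocated continuous example with one covariate has $N=96$, $\rho=2$, $\eta=8$, $M=0.8$ and $c=1.645$. The formula gives $L\approx11.9$, or eight blocks, which is among the best choices in their simulation.

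### 3.3 The Actual Quantile

The tail criterion stands in for a quantile, so a second-order gain might be an artifact of that approximation. The next result, proved in Section A.4, rules this out. Fix $q\in(1/2,1)$, let $c$ be the standard normal $q$-quantile, and put

$$\Delta^{\rm ex}(W,\mu)=\operatorname{Quantile}_q(T)-\sum_i\rho_i-c\sqrt H .$$

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold and that the laws $G_x$ have bounded eighth moments. Replace $\Delta$ by $\Delta^{\rm ex}$ in the definition of the minimax regret. Then the formulas of Theorem 3.2 for $\mathcal W_{BL}$ and $\mathcal W_-$ still hold, and the formula for $\mathcal W$ holds as an asymptotic upper bound.*

### 3.4 Many Ordered Strata

In a multicenter trial, a prognostic score may order the subjects only within each center. Suppose there are $K$ strata of size $\ell=N/K$, a multiple of $k$. The means lie in $[0,M]$ and are nondecreasing within each stratum. Let $\Delta^*_{N,K}(\mathcal D)$ be the minimax regret over these means. Designs may couple the strata in any way. The following is proved in Section A.5.

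**Theorem 3.4.** *Let Assumption 2.2 hold with a law $G_x$ that does not depend on $x$, and let $N\to\infty$.*

*(i) If $K=o(\sqrt N)$, then $\Delta^*_{N,K}(\mathcal W)\sim\frac{2\sqrt2}{3\pi}\,\Gamma\sqrt K\,N^{1/4}$.*

*(ii) Always $\Delta^*_{N,K}(\mathcal W)\ge M^2K/8$. Hence $\Delta^*_{N,K}(\mathcal W)=o(\sqrt N)$ if and only if $K=o(\sqrt N)$.*

*(iii) Suppose that allocation is equal, $K$ and $\ell$ are even, and $\sqrt N\ll K\ll N$. Then*

$$\Delta^*_{N,K}(\mathcal W)\sim\min\left\{\frac{M^2K}2,\ \frac{M^2K}4+\frac{\sqrt2\,c\rho N}{\sqrt K}\right\},\qquad\Delta^*_{N,K}(\mathcal W_-)\sim\frac{M^2K}2 .$$

In (iii), the first value is attained by randomly shifted pairs. The second is attained by strict alternation within strata, a systematic arrangement of the kind defended by Student (1938). The two values cross at

$$K_*=\left(4\sqrt2\,c\rho N/M^2\right)^{2/3}.$$

Even at $K_*$, no compromise between these designs is better to first order. The reason is parity: to balance better than shifted pairs, a design must carry an alternating pattern along whole strata. This is a quantitative relative of the principle that bounded fluctuations force periodicity (Aizenman et al., 2001). Tomo and Tamano (2026) also use parity, in a different inequality.

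## 4 Discussion

For ordered subjects, the worst-case regret of the best block design can be reduced asymptotically by about $40\%$ and no further. A random shift of the boundaries already reduces it by one third, and needs no extra information. For a single order these gains concern a lower-order term, which is consistent with the first-order result of AKK. In the setting of Theorem 3.4(iii) with $K\gg N^{2/3}$, the loss reaches the leading term of $\tilde Q$: every mixture of block designs loses a factor of at least two.

Our lower bounds use means with jumps, and a smoothness assumption would give a different problem. We have not determined the constant when $K$ has order $\sqrt N$. For the actual quantile, we have not proved a lower bound over all of $\mathcal W$. Finally, the wave design is an asymptotic construction, and we make no claim about its performance in small experiments.

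# Supplementary Material

## A Technical Proofs

Implied constants may depend on $\phi$, $M$, $c$ and the noise family.

### A.1 Lower Bounds for the Tradeoff (Proof of Theorem 3.1(i))

We prove a local version. For a window $I=\{t_0+1,\dots,t_0+\ell\}$, call $t_0,\dots,t_0+\ell$ its *cut points*. Let $\bar S$ be the average of $S_t$ over the cut points, and put

$$\bar v_I=\frac1{\ell+1}\sum_{t=t_0}^{t_0+\ell}\mathbb E(S_t-\bar S)^2,\qquad v_I=\max_{t_0\le t\le t_0+\ell}\mathbb ES_t^2,\qquad F_I=\sum_{i\ne j\in I}C_{ij}^2 .$$

Since $\bar v_I\le v_I\le v$, Theorem 3.1(i) follows from the next lemma with $I=\{1,\dots,N\}$.

**Lemma A.1.**

*(a) In $\mathcal W$, we have $\bar v_I\ge1/8$ and $F_I\ge\dfrac{8(\ell+1)}{9\pi^2(\bar v_I+\pi^{-2})}-1$.*

*(b) In $\mathcal W_-$, we have $F_I\ge\ell/(9v_I)-2/3$.*

*(c) In $\mathcal W_{BL}$, we have $F_I\ge\ell/(4v_I)-1$.*

*Proof.* (a) Let $D$ be the $\ell\times(\ell+1)$ difference matrix. It maps $(S_t)$ to $X_I$, and its kernel consists of the constants. Hence

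$$\sum_t(S_t-\bar S)^2=X_I^\top(DD^\top)^{-1}X_I .$$

The matrix $DD^\top$ is tridiagonal with entries $-1,2,-1$. Its eigenvalues are $\lambda_j=4\sin^2(\omega_j/2)\le\min(4,\omega_j^2)$, where $\omega_j=\pi j/(\ell+1)$ and $1\le j\le\ell$. Let $f_j\ge0$ be the variance of $X_I$ along the $j$th unit eigenvector. Then

$$(\ell+1)\bar v_I=\sum_j\frac{f_j}{\lambda_j},\qquad\sum_jf_j=\ell,\qquad F_I\ge\sum_j(1-f_j)^2 .$$

The last inequality holds because $F_I$ is the squared Frobenius distance from $\operatorname{Var}(X_I)$ to the identity. The first two relations give $\bar v_I\ge\ell/(4(\ell+1))\ge1/8$.

Let $g(x)=\min_{f\ge0}\{(1-f)^2+2f/x^2\}$. This equals $1$ for $x\le1$ and $2x^{-2}-x^{-4}$ for $x\ge1$. It is nonincreasing, is at most $\min(1,2x^{-2})$, and has integral $8/3$ over $(0,\infty)$. For every $a>0$,

$$F_I+2a^2(\ell+1)\bar v_I\ \ge\ \sum_jg(\omega_j/a)\ \ge\ \frac{(\ell+1)a}\pi\int_{\omega_1/a}^{\pi/a}g\ \ge\ (\ell+1)\left(\frac{8a}{3\pi}-\frac{2a^2}{\pi^2}\right)-1 .$$

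Take $a=2/\{3\pi(\bar v_I+\pi^{-2})\}$.

(b) For $i\ne j$ put $P_{ij}=-C_{ij}\ge0$. Because $S_N=0$,

$$\sum_{j\ne i}P_{ij}=1,\qquad\mathbb ES_tS_{t'}=\sum_{i\le t,\ j>t'}P_{ij}\ge0\quad\text{for }t\le t'. \tag{3}$$

Apply (3) with $t=t'$, first at the two extreme cut points and then at the interior ones. Summing over ordered pairs, we get

$$\sum_{i\ne j\in I}P_{ij}\ge\ell-2v_I,\qquad\sum_{i\ne j\in I}|i-j|P_{ij}\le2\ell v_I. \tag{4}$$

For $P\ge0$ and real $y$, we have $P^2\ge2yP-y_+^2$. Use $y_{ij}=(1-|i-j|/L)/L$, for which $\sum_{j\ne i}(y_{ij})_+^2\le2/(3L)$. Then

$$F_I\ge\frac{2(\ell-2v_I)}L-\frac{4\ell v_I}{L^2}-\frac{2\ell}{3L}.$$

Take $L=6v_I$.

(c) Within a block of size $m$ we have $P_{ij}=1/(m-1)$. Suppose a block has $x>m/2$ members before $I$ and $y$ members in $I$. It contributes $y(y-1)/(m-1)\le xy/(m-1)$ to the first sum in (4), which is at most its contribution to $\mathbb ES_{t_0}^2$. All such blocks together therefore contribute at most $v_I$. The same holds for blocks with more than half their members after $I$. The remaining blocks contribute at least $\ell-4v_I$.

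Each remaining block is split into $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$ members by some cut point of $I$. By (3), $v_I\ge\lfloor m/2\rfloor\lceil m/2\rceil/(m-1)\ge m/4$. So $P_{ij}^2\ge P_{ij}/(4v_I)$ in these blocks, and $F_I\ge(\ell-4v_I)/(4v_I)$. ∎

### A.2 The Three Designs (Proof of Theorem 3.1(ii))

A block of size $m$ contributes $m/(m-1)\le2$ to $F$. Every design in $\mathcal W_-$ has absolute row sums $\sum_j|C_{ij}|=2$, so $\lambda_{\max}(C)\le2$.

**Fixed blocks.** Here $v\le L^2/\{4(L-1)\}$ and $F\le N/(L-1)+2$, as required.

**Shifted blocks.** Given the shift, $\mathbb ES_t^2$ vanishes at a boundary. Elsewhere it equals $xy/(x+y-1)$, where $x,y\ge1$ are the distances to the adjacent boundaries. This is nondecreasing in $x$ and $y$, so truncating the end blocks cannot increase it. Averaging over the shift gives

$$v\le(1+o(1))\,L\int_0^1x(1-x)\,dx=(1+o(1))\,\frac L6 .$$

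For $L<i\le N-L$, the block containing $i$ has size $L$. It contains a given $j\ne i$ with probability at most $(L-|i-j|+k)_+/L$. Hence $\sum_{j\ne i}C_{ij}^2\le(1+o(1))\,2/(3L)$. The other subjects always lie in at most four blocks, so by Jensen's inequality their rows contribute at most $8$ to $F$. Thus $F\le(1+o(1))\,2N/(3L)$, and $L\sim6v_0$ gives the claim.

**The wave design.** The parameters satisfy

$$v_0^{3/4}\le m=o(v_0),\qquad v_0/R=o(m),\qquad R=o(N/v_0),\qquad R=o(B).$$

The leftover block is independent of the cells, adds at most $2$ to $F$, and has partial sums of variance $O(m)$. We may ignore it.

*The design is admissible.* The function $1/\{4\sin^2(\theta/2)\}-\theta^{-2}$ is bounded on $(0,\pi]$. Therefore

$$\sigma^2=\frac m\pi\left(\frac2{3\delta}+O(1)\right)=v_0+O(m).$$

It follows that $A_j-A_{j-1}=\phi m+O(\sqrt{v_0})$ surely, and this lies in $[0,m]$ for large $v_0$. Also $A_0=0$, $A_B=\phi mB$ and $\mathbb EA_j=\phi mj$. So the design belongs to $\mathcal W$.

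*The bound on $v$.* We have $S_{jm}=w_j\psi_j+e_j$. Given the wave, the rounding errors $e_j$ are bounded, centered and independent. Given the counts, each $S_t$ inside cell $j$ has variance $O(m)$, and its mean is a fixed convex combination of $S_{(j-1)m}$ and $S_{jm}$. Since $\mathbb E\psi_j^2=\sigma^2$, we obtain $v\le\sigma^2+O(m)\sim v_0$.

*The cell totals.* Averaging over the phase and then the frequency gives

$$\operatorname{Cov}(\psi_i-\psi_{i-1},\,\psi_j-\psi_{j-1})=\frac m\pi\int_0^\pi h(\theta)\cos((i-j)\theta)\,d\theta=m(\mathrm{Id}-E)_{ij},$$

where $E$ is the $B\times B$ Toeplitz matrix with symbol $1-h(|\theta|)\in[0,1]$. Thus $0\preceq E\preceq\mathrm{Id}$. By Parseval's identity,

$$\|E\|_F^2\le\frac B\pi\int_0^\pi(1-h)^2\le\frac Nm\cdot\frac{4\delta}{3\pi}=\frac{8N}{9\pi^2v_0}. \tag{5}$$

The total of $X$ in cell $j$ is

$$Y_j=w_j(\psi_j-\psi_{j-1})+(w_j-w_{j-1})\psi_{j-1}+(e_j-e_{j-1}).$$

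Put $V=\operatorname{Var}(Y)/m$. For a unit vector $y$, the three terms contribute at most $\sqrt m$, $\sigma\sqrt{2/R}$ and $O(1)$ to the standard deviation of $y^\top Y$. So $\lambda_{\max}(V)\le1+o(1)$, and eventually every row of $V-\mathrm{Id}$ has norm at most one.

The rows and columns with $j\le R$ or $j>B-R$ therefore contribute at most $4R=o(N/v_0)$ to $\|V-\mathrm{Id}\|_F^2$. On the other indices, $V-\mathrm{Id}$ equals $-E$ plus a tridiagonal matrix with entries $O(1/m)$. That matrix has squared Frobenius norm $O(N/m^3)=o(N/v_0)$. By (5),

$$\|V-\mathrm{Id}\|_F^2\le(1+o(1))\,\frac{8N}{9\pi^2v_0}.$$

*The bound on $F$.* Given the counts, the cells are independent and each is exchangeable. So $C$ acts as $V$ on the normalized cell indicators, and as a scalar on the contrasts within each cell. The trace over cell $j$ is $m$, so that scalar is $1+(1-V_{jj})/(m-1)\le2$. Hence $\lambda_{\max}(C)\le2$ eventually, and

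$$F=\|V-\mathrm{Id}\|_F^2+\sum_j\frac{(1-V_{jj})^2}{m-1}\le\frac m{m-1}\,\|V-\mathrm{Id}\|_F^2 .\qquad∎$$

### A.3 The Minimax Regret (Proof of Theorem 3.2)

Summation by parts gives $y^\top X=-\sum_{t<N}(y_{t+1}-y_t)S_t$ for any vector $y$. Therefore

$$y^\top Cy\le v\Big(\sum_{t<N}|y_{t+1}-y_t|\Big)^2. \tag{6}$$

**Lemma A.2.** *A sequence of designs has $\sup_\mu\Delta=O(N^{1/4})$ if and only if $v=O(N^{1/4})$ and $F=O(N^{3/4})$. In that case, uniformly in $\mu$,*

$$\Delta=\mu^\top C\mu+cF_\rho/\sqrt H+O(N^{1/8}). \tag{7}$$

*Proof.* Note that $H\asymp N$ and $F_\rho\asymp F$, uniformly in $\mu$.

For the step $\mu_i=M1\{i>t\}$, the vector $\gamma$ is an affine function of $\mu$. Thus $|\gamma^\top C\mu|=O(\mu^\top C\mu)$, and (1) gives $\Delta\ge(1-O(N^{-1/2}))M^2\,\mathbb ES_t^2$. For $\mu=0$, we have $\Delta=c(\sqrt{H+2F_\rho}-\sqrt H)$. These two choices show that the conditions on $v$ and $F$ are necessary.

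Now assume those conditions. Both $\mu$ and $\gamma$ have bounded total variation. By (6) and Cauchy–Schwarz, $\mu^\top C\mu$ and $|\gamma^\top C\mu|$ are $O(N^{1/4})$. Since $\lambda_{\max}(C)\le1+\sqrt F$, we also have $\|b\|^2\le(1+\sqrt F)\,\mu^\top C\mu=O(N^{5/8})$. Hence $\operatorname{Var}T=H+2F_\rho+O(N^{5/8})$. Expanding the square root gives (7), which also proves sufficiency. ∎

Fix a class $\mathcal D$ and an integer $J$. Put $\alpha=\alpha(\mathcal D)$ and $\beta=\sqrt\alpha\,N^{1/4}$. Divide the subjects into consecutive windows $I_1,\dots,I_J$ whose lengths are multiples of $k$ and equal $N/J+O(1)$.

Call $\mu$ *compatible* with levels $x$ if $x_{j-1}\le\mu_i\le x_j$ for $i\in I_j$. Write $d_j=x_j-x_{j-1}$, and let $\varrho_j$ be any value of $\rho^2$ on $[x_{j-1},x_j]$. Since the moments are Lipschitz and $\sum_jd_j\le M$, compatibility implies

$$\varrho_j=\rho(x_j)^2+O(d_j),\qquad\frac HN=\frac1J\sum_j\eta(x_j)+O(1/J)+o(1).$$

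So, whenever all $u_j\ge J^{-1/2}$,

$$\sum_jd_j^2\,\beta u_j+\frac c{\sqrt H}\sum_j\varrho_j\frac{\alpha|I_j|}{\beta u_j}=\beta\left\{\Psi_J(u,x)+O(J^{-1/2})+o(1)\right\}. \tag{8}$$

This is uniform in $u$, $x$ and compatible $\mu$. The implied constant does not depend on $J$, and $o(1)$ refers to $N\to\infty$ with $J$ fixed.

**Upper bound.** Fix $u$. Divide each $I_j$ into intervals whose lengths are multiples of $k$ and of order $N^{1/3}$. On these intervals run independent designs from Theorem 3.1(ii), with $v_0=\beta u_j$. The combined design lies in $\mathcal D$ and satisfies

$$v_{I_j}\le(1+o(1))\,\beta u_j,\qquad F_{I_j}\le(1+o(1))\,\frac{\alpha|I_j|}{\beta u_j}.$$

Given $\mu$, let $x_0=\mu_1$ and let $x_j$ be the last mean in $I_j$. The windows are independent and $X$ sums to zero on each. Applying (6) in each window gives $\mu^\top C\mu\le\sum_jd_j^2v_{I_j}$. Also $F_\rho\le\sum_j\varrho_jF_{I_j}$ when each $\varrho_j$ is chosen as large as possible. Use (7) and (8), and then take the infimum over $u$:

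$$\limsup_N\Delta_N^*(\mathcal D)/\beta\le\Gamma_J+O(J^{-1/2}). \tag{9}$$

**Lower bound.** Take designs in $\mathcal D$ whose worst-case regret is within $1$ of the infimum. By (9), Lemma A.2 applies. Let $v_j=\bar v_{I_j}$ if $\mathcal D=\mathcal W$, and $v_j=v_{I_j}$ otherwise. Put $u_j=\max\{(v_j+1)/\beta,\,J^{-1/2}\}$. By Lemma A.1 and this definition,

$$F_{I_j}\ge\frac{\alpha|I_j|}{\beta u_j}-1,\qquad v_j\ge\beta u_j-1-\beta J^{-1/2}. \tag{10}$$

Choose $x$ with $\Psi_J(u,x)\ge\Gamma_J$. For cut points $\tau_j$ of $I_j$, set $\mu_i=x_0+\sum_jd_j1\{i>\tau_j\}$. This vector is ordered and compatible with $x$, and $\mu^\top X=-\sum_jd_jS_{\tau_j}$. We claim that some choice of the $\tau_j$ gives

$$\mu^\top C\mu\ge\sum_jd_j^2v_j. \tag{11}$$

For the two smaller classes, let $\tau_j$ attain $v_{I_j}$. The cross terms are nonnegative by (3), so (11) holds. For $\mathcal W$, draw the $\tau_j$ uniformly and independently. Given $X$, the second moment of $\sum_jd_jS_{\tau_j}$ is at least its variance. The expectation of that variance is $\sum_jd_j^2\bar v_{I_j}$, so some choice satisfies (11).

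Also $F_\rho\ge\sum_j\varrho_jF_{I_j}$ when each $\varrho_j$ is chosen as small as possible. Combining (7), (8), (10) and (11) yields

$$\liminf_N\Delta_N^*(\mathcal D)/\beta\ge\Gamma_J-O(J^{-1/2}). \tag{12}$$

**The limit.** Equations (9) and (12) hold for every $J$. Hence $\Delta_N^*(\mathcal D)/\beta$ converges to a finite limit, and $\Gamma_J$ converges to the same limit $\Gamma$.

Place a single jump of size $M$ at an index where $u_j$ takes its largest value $u^*$. This gives

$$\max_x\Psi_J(u,x)\ge M^2u^*+\frac{c\,(\min\rho)^2}{u^*\sqrt{\max\eta}}\ge\frac{2M\sqrt c\,\min\rho}{(\max\eta)^{1/4}}>0 .$$

If $\rho$ and $\eta$ are constant, equality holds when all $u_j=\rho\sqrt c/(M\eta^{1/4})$. That choice is allowed for large $J$, and it gives the stated value of $\Gamma$ and the block size in Section 3.2. ∎

### A.4 The Actual Quantile (Proof of Theorem 3.3)

Consider designs that satisfy

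$$\lambda_{\max}(C)\le2,\qquad\max_i\sum_j|C_{ij}|=O(N^{1/6}). \tag{13}$$

Every design in $\mathcal W_-$ does. So do the wave designs used for (9), because each row has $O(N^{1/3})$ nonzero entries and squared norm at most $2$. We show that, uniformly over these designs and all $\mu$,

$$\min(\Delta^{\rm ex},\sqrt N)=\min(\Delta,\sqrt N)+O(N^{1/6}). \tag{14}$$

Together with Section A.3, this proves the theorem.

Under (13) we have $F\le N$ and $\|b\|^2\le2\mu^\top C\mu=O(N)$. Hence $s^2:=\operatorname{Var}T=O(N)$. If $\mu^\top C\mu>N^{2/3}$, Chebyshev's inequality shows that both regrets are at least $N^{2/3}-O(\sqrt N)$, so (14) holds.

Otherwise $\|b\|^2\le2N^{2/3}$, and (1) gives $s^2\asymp N$. It then suffices to show that $U=(T-\mathbb ET)/s$ is within $O(N^{-1/3})$ of the standard normal law in Kolmogorov distance. We use the exchangeable-pair argument of Shao and Zhang (2019) and Zhang (2022).

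Let $Z'$ be an independent copy of $Z$ and let $R_i=\sum_{j\ne i}C_{ij}Z_j$. Define

$$D_i=\frac{(Z_i-Z_i')(Z_i+Z_i'+2b_i+2R_i)}s,\qquad D_i^*=\frac{(Z_i-Z_i')(Z_i+Z_i'+2b_i+R_i)}s .$$

Swapping $Z_i$ with $Z_i'$ sends $U$ to $U-D_i$ and changes the signs of $D_i$ and $D_i^*$. Moreover, $\sum_i\mathbb E[D_i^*\mid Z]=U$. For Lipschitz $f$, it follows that

$$\mathbb E[Uf(U)]=\tfrac12\sum_i\mathbb E\big[D_i^*\{f(U)-f(U-D_i)\}\big]. \tag{15}$$

Let $f$ be the bounded solution of $f'(u)-uf(u)=1\{u\le z\}-\Phi(z)$. Then $|f'|\le1$, and $uf(u)$ is increasing with absolute value at most one (Chen et al., 2011, Lemma 2.3). Put $g(u)=uf(u)+1\{u>z\}$, so $|g|\le2$. Both summands of $g$ are nondecreasing, and $f'$ is their difference plus a constant. Hence

$$|f(U)-f(U-D_i)-D_if'(U)|\le D_i\{g(U)-g(U-D_i)\}.$$

After multiplication by $|D_i^*|$, the right side has expectation $2\mathbb E[D_i|D_i^*|\,g(U)]$, by the swap. Thus (15) gives

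$$|\mathbb P(U\le z)-\Phi(z)|\le\mathbb E\Big|1-\tfrac12\sum_iD_iD_i^*\Big|+2\,\mathbb E\Big|\sum_iD_i|D_i^*|\Big| . \tag{16}$$

Both variables on the right are centered. For the first, take $f(u)=u$ in (15). For the second, use the swap.

It remains to bound their variances. The moment assumption and $\sum_jC_{ij}^2\le2$ show that $D_i$ and $D_i^*$ have $L^4$ norm $O((1+|b_i|)/s)$. Resample the pair $(Z_j,Z_j')$. In either sum, term $j$ changes by $O((1+b_j^2)/s^2)$ in $L^2$. Term $i\ne j$ changes by $O(|C_{ij}|(1+|b_i|)/s^2)$ in $L^2$. By (13), the matrix $(|C_{ij}|)$ has operator norm $O(N^{1/6})$. The Efron–Stein inequality therefore bounds each variance by a constant times

$$s^{-4}\left\{N+\|b\|^4+N^{1/3}(N+\|b\|^2)\right\}=O(N^{-2/3}).$$

So (16) is $O(N^{-1/3})$, and $\operatorname{Quantile}_q(T)=\mathbb ET+cs+O(N^{1/6})$. ∎

### A.5 Many Ordered Strata (Proof of Theorem 3.4)

Now $\gamma$ is constant, so $\gamma^\top C\mu=0$ and

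$$\Delta=\mu^\top C\mu+c\left(\sqrt{N\eta+4\rho\|C\mu\|^2+2\rho^2F}-\sqrt{N\eta}\right). \tag{17}$$

Index subjects by stratum $j$ and rank $i$, and let $S_{j,t}$ be the partial sums within stratum $j$. For the lower bounds, take $\mu_{j,i}=M1\{i>\tau_j\}$ with independent random thresholds $\tau_j$. Conditioning on $X$, as in the proof of (11), gives

$$\sup_\mu\mu^\top C\mu\ge M^2\sum_j\mathbb E\operatorname{Var}(S_{j,\tau_j}\mid X). \tag{18}$$

**Parts (i) and (ii).** Let $\tau_j$ be uniform on $\{0,\dots,\ell\}$. The right side of (18) is then $M^2K\bar v$, where $\bar v$ averages $\bar v_I$ over the strata. With $\alpha=8/(9\pi^2)$, Lemma A.1(a) and convexity give

$$\bar v\ge\frac18,\qquad F\ge\frac{\alpha N}{\bar v+1}-K .$$

The first inequality proves the bound in (ii).

Suppose $K=o(\sqrt N)$. Run independent wave designs in the strata, with

$$v_0=\frac\rho M\sqrt{\frac{c\alpha}K}\left(\frac N\eta\right)^{1/4}.$$

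Both $v_0$ and $\ell/v_0$ diverge. By (6), (17) and $\|C\mu\|^2\le2\mu^\top C\mu$, the regret is at most

$$(1+o(1))\left(M^2Kv_0+\frac{c\rho^2\alpha\sqrt{N/\eta}}{v_0}\right)\sim\sqrt\alpha\,\Gamma\sqrt K\,N^{1/4}=o(\sqrt N).$$

Conversely, any design with worst-case regret $o(\sqrt N)$ has $F=o(N)$. So (17) gives

$$\sup_\mu\Delta\ge M^2K(\bar v+1)+(1-o(1))\,\frac{c\rho^2\alpha\sqrt{N/\eta}}{\bar v+1}-O(K).$$

Apply the arithmetic–geometric mean inequality and note that $K=o(\sqrt K\,N^{1/4})$. This proves (i), and with it the equivalence in (ii).

**Part (iii), lower bounds.** We need a deterministic inequality.

**Lemma A.3.** *Let $\ell$ be even and let $X_1,\dots,X_\ell\in\{-1,1\}$ have partial sums $S_t$. Let $V$ be the variance of $S_\tau$ for $\tau$ uniform on $\{0,\dots,\ell-1\}$. Put $e=\ell^{-1}\sum_i(-1)^{i+1}X_i$. Then*

$$V\ge\tfrac12-\tfrac14e^2-\ell^{-1/2}.$$

*Proof.* Let $x$ and $y$ be the means of $S_\tau$ given that $\tau$ is even and odd, respectively. Then $d=y-x=(2/\ell)\sum_{i\text{ odd}}X_i$ satisfies $|d|\le1$. Let $a$ be the distance from $x$ to the even integers, and $a'$ the distance from $y$ to the odd integers. The triangle inequality gives $a+a'\ge1-|d|$.

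An even integer $n$ satisfies $n(n-2)\ge0$, and $S_t$ has the parity of $t$. After translation and reflection, this shows that the two conditional variances are at least $p(a)$ and $p(a')$, where $p(t)=1-(1-t)_+^2$. On $[0,\infty)$ the function $p$ is nondecreasing and concave with $p(0)=0$, hence subadditive. Therefore

$$V\ge\tfrac12\,p(1-|d|)+\tfrac14d^2=\tfrac12-\tfrac14d^2 .$$

If $V\ge1/2$, the lemma is immediate. Otherwise $(S_{\ell-1}-S_0)^2\le2\ell V<\ell$, so $|d-e|=|S_\ell|/\ell\le2\ell^{-1/2}$. Thus $d^2\le e^2+4\ell^{-1/2}$. ∎

Apply the lemma in each stratum, and put $\xi=K^{-1}\sum_j\mathbb Ee_j^2\in[0,1]$. The normalized alternating vectors of the strata are orthonormal, and the variance of $X$ along the $j$th is $\ell\,\mathbb Ee_j^2$. So

$$\sqrt{N+F}=\|C\|_F\ge\Big(\sum_j(\ell\,\mathbb Ee_j^2)^2\Big)^{1/2}\ge\frac{\xi N}{\sqrt K}.$$

By (17) and (18), with $\tau_j$ uniform on $\{0,\dots,\ell-1\}$,

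$$\sup_\mu\Delta\ge M^2K\left(\frac12-\frac\xi4\right)+\frac{\sqrt2\,c\rho\,\xi N}{\sqrt K}-O\big(K\ell^{-1/2}+\sqrt N\big).$$

The error is $o(K)$. The main term is affine in $\xi$, so it is at least the smaller of its values at $0$ and $1$. This is the claimed lower bound for $\mathcal W$.

For $\mathcal W_-$, (3) gives $\mu^\top C\mu=\frac12\sum_{i\ne i'}P_{ii'}(\mu_i-\mu_{i'})^2$, where the sum runs over ordered pairs of subjects. With $\tau_j$ uniform on $\{0,\dots,\ell\}$, any two subjects have different means with probability at least $1/(\ell+1)$. Hence $\sup_\mu\Delta\ge M^2N/\{2(\ell+1)\}\sim M^2K/2$.

**Part (iii), upper bounds.** By (17),

$$\Delta\le\mu^\top C\mu+2c\sqrt\rho\,\|C\mu\|+\sqrt2\,c\rho\,\|C\|_F. \tag{19}$$

*Shifted pairs.* Group the strata in twos. In each group, join subjects of consecutive rank within a stratum, then join the two lowest subjects and the two highest. This forms a cycle of length $2\ell$. Choose one of its two perfect matchings by a fair coin, and randomize within pairs. The design lies in $\mathcal W_-$.

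The total variation of $\mu$ around a cycle is at most $2M$, so its squared increments sum to at most $2M^2$. Each edge is used with probability $1/2$, and there are $K/2$ cycles. Hence $\mu^\top C\mu\le M^2K/2$. Since $\lambda_{\max}(C)\le2$, the other terms in (19) are $O(\sqrt N)=o(K)$.

*Alternation.* Draw $\epsilon\in\{-1,1\}^K$ uniformly subject to $\sum_j\epsilon_j=0$, and set $X_{j,i}=(-1)^i\epsilon_j$. By monotonicity, $y_j=\sum_i(-1)^i\mu_{j,i}$ lies in $[0,M]$. Therefore

$$\mu^\top C\mu=\frac K{K-1}\sum_j(y_j-\bar y)^2\le(1+o(1))\,\frac{M^2K}4,\qquad\|C\|_F=\frac{\ell K}{\sqrt{K-1}}\sim\frac N{\sqrt K}.$$

Finally, $\lambda_{\max}(C)\le2\ell$, so $\|C\mu\|^2=O(\ell K)=O(N)$. Substituting in (19) gives the second term of the minimum. ∎
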